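\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\kernel}{Ker}
\newtheorem{assumption}{Assumption}

\title{Decentralized Optimization with Affine Constraints:
the Optimal Trade-off between Memory and Matrix Multiplications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Affine Constraints: Memory versus Matrix Multiplications}
\institute{}

\begin{document}
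\maketitle

\begin{abstract}
A network that minimizes a smooth strongly convex function under $r$ common constraints $Bx=0$ has two standard options. It can store a few vectors and multiply by $B$ many times per iteration, or it can store a basis of $\kernel B$ and then run independently of the conditioning of $B$. We determine how much memory this independence costs. Let $N$ be the number of accelerated gradient steps needed on $\kernel B$, with $N$ at most a small multiple of $r$, and let the network have $S$ words of memory in total. With words of polynomial length, the optimal number of multiplications by $B$ and $B^\top$ for a gradient-optimal method is $\Theta(r+Nr^2/S)$. The lower bound covers all randomized methods with exact multiplications and gradients accurate to one word, and it loses only a factor $\log^2 r$ when words have polylogarithmic length. It can be nearly quadratic in $r$, although $r$ multiplications reveal the whole matrix. We also show that after an arbitrary preprocessing of $B$ into $S_0\ge d$ bits, a single projection onto $\kernel B\subset\R^d$ takes $\Omega(d^2/(S_0\log d))-1$ multiplications in the worst case.
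\end{abstract}

\section{Introduction}\label{sec:intro}

Affine constraints enter distributed optimization through physical models, such as the flow equations of a power grid. The constraint matrix $B$ is often available only as a routine for multiplying by $B$ and $B^\top$, and the agents are often small devices. Multiplications and memory are then resources to be counted along with gradients and communication.

Rogozin, Yarmoshik, Kopylova and Gasnikov \cite{rogozin} give three methods for the case where all agents share the constraints $Bx=0$, $x\in\R^d$. Their primal and globally dual methods keep $O(d)$ numbers per node and spend $O(\sqrt{\chi(B^\top B)})$ multiplications per iteration, where $\chi(\cdot)$ is the condition number. Their locally dual method precomputes a basis $E$ of $\kernel B$. Its rate does not involve the spectrum of $B$ and depends only on the restriction of the objective to $\kernel B$. The drawback named in \cite{rogozin} is that $E$ has to be stored and applied. We ask whether this drawback can be removed.

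The papers \cite{salim,yarmoshik23} show that the factor $\sqrt{\chi(B^\top B)}$ is optimal for linear-span methods, and \cite{yarmoshik26} treats constraints that differ between nodes. These lower bounds let the dimension grow freely. For a matrix with $r$ rows, no lower bound that ignores memory can exceed $r$, since $r$ multiplications reveal $B$. They therefore do not apply once the iteration count exceeds the dimension, as it does in the experiments of \cite{rogozin}. The same holds for the lower bounds on randomized linear solvers in \cite{braverman,derezinski,shamir}.

The role of memory in first-order optimization was raised in \cite{woodworth}. Superlinear lower bounds for nonsmooth convex functions were proved in \cite{marsden} and strengthened in \cite{bzj,chenpeng,menart}. From \cite{marsden} we take the plan of hiding an objective behind a barrier and showing that a short phase of the run yields few independent null vectors. Such phase arguments go back to \cite{borodin}. The oracle of \cite{marsden} returns one row of the barrier matrix. Ours returns exact products with the whole matrix, so the method can run Krylov iterations, and a different argument is needed. It uses a hierarchy of scales, an idea that appears for separation oracles in \cite{blanchard}.

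The authors of \cite{eberly} factor the inverse of a black-box matrix through a block Krylov matrix and a block Hankel matrix, in order to save time. Over the reals this technique needs long words \cite{pengvempala}. Our algorithm uses their factorization to save memory.

We prove the following. Let $N$ be the iteration count of the fast gradient method on $\kernel B$, and let $S$ be the number of words in the whole network. For long words and $N\le cr$, the optimal number of multiplications among methods with $O(N)$ gradient calls per node is
\begin{align*}
\Theta\left(r+N r^2/S\right).
\end{align*}
The main contribution is the lower bound, which also holds for short words up to a factor $\log^2 r$. Its key step shows that if a Wishart matrix is added to a much smaller unknown matrix $R$, then $q$ exact products with the sum can be simulated by only $o(q)$ products with $R$.

Sections \ref{sec:prelim} and \ref{sec:problem} contain the notation and the model. Section \ref{sec:krylov} gives the algorithm (Theorem \ref{th:upper}). Section \ref{sec:null} shows that feasible vectors are hard to find and bounds the benefit of preprocessing (Theorem \ref{th:prep}). Section \ref{sec:lower} proves the main lower bound (Theorem \ref{th:lower}). Section \ref{sec:comparison} compares the approaches and states the limits of the results.

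\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote small and large positive absolute constants, which may change between occurrences. Terms $o(1)$ vanish as the dimension grows, uniformly in the other parameters. Norms are Euclidean or spectral. We write $\|x\|_+=\sqrt{1+\|x\|^2}$, and $\|x\|_A=\sqrt{x^\top Ax}$ for $A\succeq0$. The smallest nonzero eigenvalue of $A$ is $\lambda_{\min}^+(A)$. If $X^\top AX\succ0$, we put
\begin{align*}
A/X=A-AX(X^\top AX)^{-1}X^\top A .
\end{align*}
Then $0\preceq A/X\preceq A$ and $(A/X)X=0$.

A \emph{Gaussian matrix} has independent standard normal entries. For a Gaussian matrix of size $p\times q$, $p\ge q\ge2$, we use three facts.
\begin{itemize}
\item[(G1)] With probability at least $1-2e^{-u^2/2}$, all singular values lie within $\sqrt q+u$ of $\sqrt p$ \cite{davidson}.
\item[(G2)] If $p=q$, then $\Pr[\sigma_{\min}\le u/\sqrt p]=O(u)$ \cite{edelman}.
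\item[(G3)] If $p\ge q+2$, then $\E[1/\sigma_{\min}]\le e\sqrt p/(p-q)$ \cite[Proposition 10.2]{halko}.
\end{itemize}

An algorithm with unlimited memory that multiplies vectors by a symmetric matrix may be assumed to use orthonormal queries $x_1,x_2,\ldots$ We write $X_t=[x_1\ldots x_t]$. The next lemma is the rectangular form of a property of Wishart matrices used in \cite{braverman}.

\begin{lemma}\label{lem:wishart}
Let $A=\alpha GG^\top$, where $\alpha>0$ and $G$ is a Gaussian $d\times\nu$ matrix. Let the queries be chosen adaptively, and let $t<\min\{d,\nu\}$. Given the first $t$ answers, $A/X_t$ has the law of $\alpha G'G'^\top$, where $G'$ has $\nu-t$ independent standard Gaussian columns in $(\spn X_t)^\perp$. Moreover,
\begin{align}\label{eq:innovation}
\xi:=(A/X_t)x_{t+1}=a_{t+1}x_{t+1}+z,
\end{align}
where $a_{t+1}/\alpha$ is chi-square with $\nu-t$ degrees of freedom and, given $a_{t+1}$, the vector $z$ is $\mathcal N(0,\alpha a_{t+1}I)$ on $(\spn X_{t+1})^\perp$. Finally, $A/X_{t+1}=A/X_t-\xi\xi^\top/a_{t+1}$ and $\det(X_{t+1}^\top AX_{t+1})=a_1\cdots a_{t+1}$.
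\end{lemma}
\begin{proof}
The last two identities are steps of Cholesky elimination. For the first query $x$, the vector $g=G^\top x$ and the matrix $\bar G=(I-xx^\top)G$ are independent, and
\begin{align*}
Ax=\alpha\|g\|^2x+\alpha\bar Gg,\qquad
A/x=\alpha\bar G\left(I-gg^\top/\|g\|^2\right)\bar G^\top .
\end{align*}
Given $g$, the vector $\bar Gg$ is independent of the restriction of $\bar G$ to $g^\perp$. This proves the claim for one query. Given the first $t$ answers, learning $Ax_{t+1}$ is the same as learning $(A/X_t)x_{t+1}$, so induction applies. \qed
\end{proof}

\section{Problem Statement}\label{sec:problem}

A connected network of $m$ nodes and diameter $D$ solves
\begin{align}\label{eq:problem}
\min_{x\in\R^d}~F(x)=\sum_{i=1}^m f_i(x)\quad\text{s.t. } Bx=0 .
\end{align}
Node $i$ can evaluate $\nabla f_i$, and every node can multiply by $B$ and $B^\top$. Let $K=\kernel B$, let $P$ be the orthogonal projector onto $K$, and let $P^\perp=I-P$. The goal is a point within distance $\eps$ of the solution $x^*$. A word has $w$ bits, and $\eta=2^{-w}$.

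\begin{assumption}\label{as:B}
The matrix $B\in\R^{r\times d}$, $r<d$, satisfies $\chi^{-1}I\preceq BB^\top\preceq I$.
\end{assumption}
\begin{assumption}\label{as:f}
The restriction of $F$ to $K$ is $1$-smooth and $\kappa^{-1}$-strongly convex, and $\|x^*\|\le1$. On $\R^d$, each $f_i$ is $\eta^{2}$-strongly convex and $\eta^{-30}$-smooth, and $\|\nabla f_i(0)\|\le1$.
\end{assumption}

Thus $\kappa$ is a condition number on the feasible subspace, as in the locally dual approach. It is at most the ratio $L_t/\mu_t$ of \cite{rogozin}. Off the subspace we only ask that the constants fit into $O(1)$ words. All parameters are known to the method. Throughout,
\begin{align}\label{eq:standing}
\eps\le\min\{1/3,\kappa^{-2}\},\qquad
w\ge C\left(\ln^2d+\ln\frac m\eps\right),\qquad
N=\sqrt\kappa\,\ln\frac1\eps .
\end{align}

Multiplications by $B$ and $B^\top$ are exact. Gradients are accurate to one word: a call at $x$ returns a vector within distance $\eta\|x\|_+$ of $\nabla f_i(x)$. Memory is counted as in \cite{woodworth,marsden}.

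\begin{definition}\label{def:method}
A \emph{method with $S$ words} has a state of $Sw$ bits, initially zero, and a read-only random string. The state and the string determine either the next oracle call (its type, node and real argument) or the output. The next state is a function of the current state, the string and the answer. All these maps are arbitrary measurable functions. The method \emph{solves} \eqref{eq:problem} if its output satisfies $\|\hat x-x^*\|\le\eps$ with probability at least $2/3$, for all instances and gradient errors allowed above.
\end{definition}

The state is the joint memory of all nodes. Hence our lower bounds allow free communication and unlimited computation between oracle calls. We denote by $N_B$ the worst-case total number of multiplications in the network, and by $N_\nabla$ the worst-case number of gradient calls at one node.

\section{Krylov Approach}\label{sec:krylov}

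We replace the basis of $K$ by a data structure of $O(kr)$ numbers that applies $P$ with $O(r/k)$ multiplications. The structure can be split among the nodes.

Fix an integer $1\le k\le r$ and let $T=\lceil r/k\rceil$, so that $kT\le2r$. Let $M_0=\diag(BB^\top,I)$ have size $kT$. For $\tau\ge1$ define
\begin{align*}
\Lambda&=\diag(I_k,\tau I_k,\ldots,\tau^{T-1}I_k), & M&=\Lambda M_0\Lambda,\\
U&=\col(I_k,\ldots,I_k), & \cK&=[U~~MU~\ldots~M^{T-1}U],
\end{align*}
where $\col$ stacks $T$ blocks vertically. Generic invertibility of such matrices $\cK$ is Theorem 2.1 of \cite{eberly}. We need a quantitative version.

\begin{lemma}\label{lem:krylov}
If $\tau\ge(4r\chi)^{5r^2}$, then $|\det\cK|\ge1$.
\end{lemma}
\begin{proof}
The case $T=1$ is trivial, so let $T\ge2$. First let $\tau\to\infty$. Since $\chi^{-1}\Lambda^2\preceq M\preceq\Lambda^2$, the eigenvalues of $M$ form groups $a=0,\ldots,T-1$ of size $k$, with group $a$ in $[\tau^{2a}/\chi,\tau^{2a}]$. Let $M_a$ be the diagonal matrix of these eigenvalues, and let $V_a$ hold their orthonormal eigenvectors. A column $v$ of $V_a$ satisfies
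\begin{align*}
\|\Lambda v\|^2\le\chi v^\top Mv\le\chi\tau^{2a},\qquad
\|\Lambda^{-1}v\|^2\le v^\top M^{-1}v\le\chi\tau^{-2a}.
\end{align*}
So all blocks of $v$ other than block $a$ tend to zero, and $|\det(V_a^\top U)|\to1$.

In the eigenbasis, block $(a,j)$ of $\cK$ is $M_a^jV_a^\top U$. Divide block row $a$ by $\tau^{a^2}$ and block column $j$ by $\tau^{j^2}$. Block $(a,j)$ becomes $O(\tau^{-(a-j)^2})$, and the determinant of block $(a,a)$ is asymptotically at least $\chi^{-ka}$ in modulus. Hence $\det\cK$ is a polynomial in $\tau$ of degree $2k\sum_a a^2\ge1$, with leading coefficient at least $\chi^{-2r^2}$ in modulus.

The coefficients of each entry of $\cK$ have $\ell_1$-norm at most $(2r)^T$, so those of $\det\cK$ have $\ell_1$-norm at most $(2r)^{4r^2}$. For $\tau$ as in the statement, $|\det\cK|\ge\tau\chi^{-2r^2}-(2r)^{4r^2}\ge1$. \qed
\end{proof}

Take the least such integer $\tau$. Put $\bar B=\Lambda\col(B,0)$ and $\cH=\cK^\top M\cK$. Then
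\begin{align}\label{eq:factor}
P^\perp=\bar B^\top M^{-1}\bar B=\bar B^\top\cK\,\cH^{-1}\cK^\top\bar B .
\end{align}
A product with $\cK^\top$ takes $T-1$ products with $M$, and so does a product with $\cK$, by Horner's rule. Both need $O(d)$ numbers of storage. Apart from $\cH^{-1}$, formula \eqref{eq:factor} thus costs at most $4T$ multiplications by $B$ and $B^\top$.

The matrix $\cH$ is block Hankel, with symmetric blocks $h_{i+j}=U^\top M^{i+j+1}U$, $0\le i,j<T$. Its inverse has a short description of displacement type \cite{kailath}. Let $Z$ be the block down-shift, $E_0=\col(I_k,0,\ldots,0)$ and $E_1=Z\cH E_0$. Comparing blocks gives
\begin{align*}
Z\cH-\cH Z^\top=E_1E_0^\top-E_0E_1^\top,\qquad I-ZZ^\top=E_0E_0^\top .
\end{align*}
With $J=\cH^{-1}$, $Y_0=JE_0$ and $Y_1=JE_1$, we obtain
\begin{align*}
J-Z^\top JZ^\top&=J(I-ZZ^\top)+(JZ-Z^\top J)Z^\top\\
&=Y_0E_0^\top+Y_1(ZY_0)^\top-Y_0(ZY_1)^\top=:\Xi .
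\end{align*}
As $Z$ is nilpotent, telescoping yields
\begin{align}\label{eq:split}
\cH^{-1}=\sum_{i=0}^{T-1}(Z^\top)^i\,\Xi\,(Z^\top)^i=\sum_{l=1}^kJ_l,
\end{align}
where $J_l$ is determined by the $l$-th columns of $Y_0$ and $Y_1$.

Fix a root and a spanning tree of depth at most $D$, and assign the indices $l=1,\ldots,k$ evenly to the nodes. By an \emph{exchange} we mean a broadcast of one vector from the root followed by summation of the nodes' replies along the tree. It takes at most $2D$ rounds.

\begin{algorithm}[H]
\caption{Krylov Method}\label{alg}
\begin{algorithmic}[1]
\STATE For each $l$, the root computes the $l$-th columns of $h_0,\ldots,h_{2T-2}$ and sends them to the owner of $l$.
\STATE For each $l$, the network computes the $l$-th columns of $Y_0,Y_1$ and stores them at the owner of $l$.
\STATE $x^0=y^0=0$
\FOR{$t=0,1,2,\ldots$}
\STATE $u=y^t-\sum_i\nabla f_i(y^t)$, by one exchange
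\STATE $x^{t+1}=Pu$, by \eqref{eq:factor} at the root and one exchange for \eqref{eq:split}
\STATE $y^{t+1}=x^{t+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(x^{t+1}-x^t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let every node have $S/m\ge Cd$ words, and let $w\ge d^C\ln(2\chi)$. With $k=\min\{r,\lfloor cS/r\rfloor\}$, Algorithm \ref{alg} solves \eqref{eq:problem} deterministically using
\begin{align*}
&O(N)\text{ gradient calls per node},\\
&O(ND)\text{ communication rounds, after $O(r^2D)$ rounds of preprocessing},\\
&O\left(r+N\lceil r^2/S\rceil\right)\text{ multiplications by $B,B^\top$ in the whole network}.
\end{align*}
Messages have $O(d)$ words, and the preprocessing does not depend on the $f_i$.
\end{theorem}
\begin{proof}
\emph{Counting.} Each index $l$ takes $O(r)$ numbers, so a node stores $O(d+kr/m)$ numbers. Line 1 takes at most $4kT\le8r$ multiplications. After it, a product with $\cH$ is one exchange and involves no multiplication by $B$. For line 2, compute the traces of $\cH,\ldots,\cH^{kT}$, obtain the characteristic polynomial from Newton's identities, and solve the $2k$ systems by the Cayley--Hamilton theorem. This takes $O(r^2)$ exchanges. An iteration takes at most $4T=O(\lceil r^2/S\rceil)$ multiplications.

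\emph{Rounding.} The preprocessing, followed by the projection of a vector of norm at most one, is a fixed sequence of $d^{O(1)}$ arithmetic operations. It divides only by positive integers and by $\det\cH=(\det\cK)^2\det M\ge\chi^{-r}$. All exact intermediate values and all reciprocals of divisors are bounded by some $\Gamma$ with $\ln\Gamma=d^{O(1)}\ln(2\chi)$. While errors are below $1/(2\Gamma)$, one operation amplifies them by $O(\Gamma^3)$. The total amplification is therefore at most $2^w$. We round to multiples of $\eta^{100}$, so that each number takes $O(1)$ words. After rescaling, any $u$ with $\|u\|\le\eta^{-32}$ is projected with error at most $\eta^{60}$.

\emph{Convergence.} For $x,y\in K$ put
\begin{align*}
\cV(x,y)=F(x)-F(x^*)+\tfrac1{2\kappa}\|y+\sqrt\kappa(y-x)-x^*\|^2 .
\end{align*}
An exact step on $K$ multiplies $\cV$ by at most $1-\kappa^{-1/2}$ \cite[Chapter 4]{daspremont}. The function $\sqrt\cV$ is $O(1)$-Lipschitz, because $\|P\nabla F(x)\|^2\le2(F(x)-F(x^*))$ on $K$. Let $\cV_t=\cV(Px^t,Py^t)$, so that $\cV_0\le1$.

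As long as $\cV_t\le4$, we have $\|y^t\|=O(\sqrt\kappa)$, $\|P^\perp y^t\|=O(\eta^{60})$ and $\|u\|\le\eta^{-32}$. The computed gradient is then within $O(m\eta\sqrt\kappa)$ of $\nabla F(Py^t)$, and
\begin{align*}
\sqrt{\cV_{t+1}}\le\left(1-\tfrac1{2\sqrt\kappa}\right)\sqrt{\cV_t}+O(m\eta\sqrt\kappa).
\end{align*}
By induction $\sqrt{\cV_t}\le e^{-t/(2\sqrt\kappa)}+O(m\eta\kappa)\le2$. Since $\|Px^t-x^*\|^2\le2\kappa\cV_t$, conditions \eqref{eq:standing} give accuracy $\eps$ after $O(N)$ steps. \qed
\end{proof}

In exact arithmetic the same counts hold with $S$ real numbers of memory, whatever the value of $\chi$.

\section{Hardness of Finding Feasible Vectors}\label{sec:null}

In this section algorithms have unlimited memory, and $d$ exceeds a large absolute constant. We construct a matrix for which finding several nearly feasible vectors is extremely unlikely. The probability will be small enough for a union bound over all memory states.

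\subsection{A matrix with several scales}

For an integer $1\le\ell\le\lceil\log_2d\rceil$ set
\begin{align*}
n=8\lfloor d/(16\ell)\rfloor,\qquad \gamma=d^{-4},\qquad \delta=\gamma^2/2,\qquad \lambda=\ln(36d/n).
\end{align*}
Then $d/4\le\ell n\le d/2$ and $1\le\lambda\le\ln(144\ell)\le\frac1{12}\ln d$. Take independent Gaussian $d\times n$ matrices $G_1,\ldots,G_\ell$ and put
\begin{align*}
A_l=\frac{G_lG_l^\top}{9d},\qquad \Sigma=\frac12\sum_{l=1}^\ell\delta^{l-1}A_l .
\end{align*}
Let $B$ consist of the first $\ell n$ rows of $\Sigma$. Almost surely $K=\kernel B=\kernel\Sigma$. A multiplication by $B$ or $B^\top$ can be performed with one multiplication by $\Sigma$, so we give algorithms access to $\Sigma$.

The event
\begin{align*}
\cE=\left\{\|A_l\|\le1\text{ for all }l,\quad \sigma_{\min}(B)\ge d^{-9\ell}\right\}
\end{align*}
has probability $1-o(1)$. Indeed, by (G1) the singular values of $G=[G_1\ldots G_\ell]$ lie in $[\sqrt d/4,3\sqrt d]$ with this probability. Then $\|A_l\|\le1$ and $\lambda_{\min}^+(\Sigma)\ge\delta^{\ell-1}/288$. By (G2), the top square block of $G$ has $\sigma_{\min}\ge1/d$ with probability $1-o(1)$, and then $\sigma_{\min}(B)\ge\lambda_{\min}^+(\Sigma)/(3d^{3/2})\ge d^{-9\ell}$. On $\cE$ we also have
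\begin{align}\label{eq:onE}
\|\Sigma\|\le1,\qquad \lambda_{\min}^+(\Sigma)\ge d^{-9\ell},\qquad A_l\preceq P^\perp .
\end{align}

The subspace $K$ is uniformly distributed and has dimension at least $d/2$. For a fixed matrix $O$ with $o(d)$ orthonormal columns, it follows that
\begin{align}\label{eq:angle}
\Pr[\sigma_{\min}(PO)\ge1/2]=1-o(1).
\end{align}
To see this, fix $K$, replace $O$ by an orthonormalized Gaussian matrix, and apply (G1) to that matrix and to its projection onto $K$.

Consider first a single layer $A\sim A_l$ and $q\le n/2$ adaptive queries. A chi-square variable with $\nu$ degrees of freedom has $s$-th inverse moment $\prod_{i=1}^s(\nu-2i)^{-1}$. So each $a_t$ in Lemma \ref{lem:wishart} satisfies $\E[a_t^{-n/8}\mid\text{past}]\le e^{\lambda n/8}$. By Markov's inequality, for all $\Theta>0$,
\begin{align}\label{eq:pivots}
\Pr\left[\det(X_q^\top AX_q)\le e^{-\lambda q-\Theta}\right]\le e^{-n\Theta/8}.
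\end{align}

\subsection{Removing one scale}

\begin{lemma}\label{lem:peel}
Let $\Theta>0$, and let $\cA$ be a randomized algorithm that makes at most $q\le n/4$ multiplications. There is a randomized algorithm $\cA'$ that makes at most
\begin{align*}
3(\lambda q+\Theta)/\ln d
\end{align*}
multiplications and has the following property. For every fixed $R$ with $0\preceq R\preceq\gamma^2I$, every measurable set $\mathcal O$ of outputs, and $A\sim A_l$,
\begin{align*}
\Pr\left[\|A\|\le1,~\cA(A+R)\in\mathcal O\right]\le4^q\Pr\left[\cA'(R)\in\mathcal O\right]+e^{-n\Theta/8}.
\end{align*}
\end{lemma}
\begin{proof}
Fix the random string of $\cA$, and assume that it makes exactly $q$ orthonormal queries. Let $\Gamma=\lambda q+\Theta$. For the given $R$, call a sequence of answers \emph{regular} if it is produced by some $A$ with $0\preceq A\preceq I$ and $\det(X_q^\top AX_q)>e^{-\Gamma}$. The algorithm $\cA'$ will run $\cA$ on simulated answers. By \eqref{eq:pivots}, it suffices that it generates each regular sequence, within its budget, with at least $4^{-q}$ times the true density. All estimates below are made along a regular sequence. If an instruction is undefined or would exceed the budget, $\cA'$ stops without output.

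\emph{Step 1: the law of an answer.} Let $X$ hold the past queries, let $Y=(A+R)X$, and let $x\perp\spn X$ be the next query. Let $v\in\spn X$ solve $X^\top Av=X^\top Ax$. By Lemma \ref{lem:wishart} the answer is
\begin{align*}
y=\bar y+\xi,\qquad \bar y=Av+Rx,\qquad \xi=ax+z .
\end{align*}
The vector $\bar y$ is determined by $R$ and the past answers. Both $y$ and $\bar y$ lie in the affine space $\cY=\{y':X^\top y'=Y^\top x\}$, which is known without $R$. Densities of answers are taken with respect to Lebesgue measure on $\cY$. The density of $\xi$ on $(\spn X)^\perp$ is
\begin{align*}
p(ax+z)\propto a^{(n-d-1)/2}\exp\left(-\tfrac{9d}2\left(a+\|z\|^2/a\right)\right),\qquad a>0 .
\end{align*}
On a regular sequence $\|\xi\|\le1$. Differentiation gives $\|\nabla\ln p\|\le115d/a^2$ on the ball of radius $a/2$ around $\xi$. Hence, for $e\perp\spn X$,
\begin{align}\label{eq:smooth}
\|e\|\le a^2/(200d)\quad\Longrightarrow\quad p(\xi+e)\ge p(\xi)/2 .
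\end{align}
So $\cA'$ needs only an approximation of $\bar y$.

\emph{Step 2: directions on which $R$ is learned.} The algorithm $\cA'$ keeps a subspace $\cZ$, initially $\{0\}$, on which it knows $R$. Let $\Pi$ be the projector onto $\cZ^\perp$, and let
\begin{align*}
\tilde R=\Pi R\Pi,\qquad \hat A=A+\tilde R .
\end{align*}
By symmetry $R-\tilde R$ is known, and so is $\hat AX=Y-(R-\tilde R)X$. Before each answer, while some $u\in\spn X$ satisfies $u^\top\hat Au<\gamma\|\Pi u\|^2$, the algorithm picks such a $u$ by a fixed rule, computes $Ru$, and adds $u$ to $\cZ$. When this loop ends,
\begin{align}\label{eq:invariant}
\|u\|_{\tilde R}^2\le\gamma^2\|\Pi u\|^2\le\gamma\|u\|_{\hat A}^2\qquad\text{for all }u\in\spn X .
\end{align}

To count these multiplications, consider $\Phi=\det(X^\top(A+\Pi)X)$, initially equal to $1$. A new column of $X$ multiplies $\Phi$ by at most $2$. Adding $u$ to $\cZ$ does not increase the form $A+\Pi$ on any vector, and it multiplies its value at $u$ by at most $\gamma$. So it multiplies $\Phi$ by at most $\gamma$. At all times $\Phi\ge\det(X^\top AX)>e^{-\Gamma}$. Hence
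\begin{align*}
\dim\cZ\le(q+\Gamma)/(4\ln d)\le\Gamma/\ln d .
\end{align*}

\emph{Step 3: approximations of $\bar y$.} Define
\begin{align*}
v_0&=X(X^\top\hat AX)^{-1}X^\top\hat Ax,\\
v_{s+1}&=v_s+X(X^\top\hat AX)^{-1}X^\top A(x-v_s).
\end{align*}
The vector $v_0$ costs no multiplication. Each further step costs one, because $X^\top A(x-v_s)=Y^\top(x-v_s)-X^\top R(x-v_s)$. From $X^\top A(x-v)=0$ we get
\begin{align*}
X^\top\hat A(v_0-v)=X^\top\tilde R(x-v),\qquad
X^\top\hat A(v_{s+1}-v)=X^\top\tilde R(v_s-v).
\end{align*}
We have $\|v\|_A\le\|x\|_A\le1$. By \eqref{eq:invariant}, $\|v\|_{\hat A}\le2$ and $\|x-v\|_{\tilde R}\le\gamma+2\sqrt\gamma\le3\sqrt\gamma$. Test the two identities against $v_0-v$ and $v_{s+1}-v$ respectively. The Cauchy--Schwarz inequality and \eqref{eq:invariant} give
\begin{align*}
\|A(v_s-v)\|\le\|v_s-v\|_{\hat A}\le3\gamma^{s+1}.
\end{align*}
Now set
\begin{align*}
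\bar y_0&=(A+R)v_0+(R-\tilde R)(x-v_0),\\
\bar y_s&=(A+R)v_s+R(x-v_s),\qquad s\ge1 .
\end{align*}
For $s\ge1$ we have $\bar y_s-\bar y=A(v_s-v)$. For $s=0$ there is the additional error $\|\tilde R(x-v_0)\|\le\gamma\|x-v_0\|_{\tilde R}\le\gamma$. Projecting $\bar y_s$ onto $\cY$ does not increase the error. Thus for every $s\ge0$, at most $2s$ multiplications by $R$ produce $\bar y_s\in\cY$ with
\begin{align}\label{eq:predict}
\|\bar y_s-\bar y\|\le4\gamma^{s+1}.
\end{align}

\emph{Step 4: sampling.} The algorithm $\cA'$ draws a pair $(s,\xi')$, $s\in\{0,1,\ldots\}$, with density
\begin{align*}
\tfrac12\,p(\xi')\,\mathbf 1\left[x^\top\xi'\le2d^{-s}\right],
\end{align*}
and stops with the remaining probability. The total mass is at most one, since $\Pr[a\le2d^{-s}]\le2d^{-s}\,\E[1/a]\le288\ell d^{-s}$ for $s\ge1$. It then computes $\bar y_s$ and gives $\cA$ the answer $\bar y_s+\xi'$.

Consider an answer $y=\bar y+\xi$ in a regular sequence, with $a=x^\top\xi\in(0,1]$. Choose $s$ with $d^{-s-1}<a\le d^{-s}$. By \eqref{eq:predict},
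\begin{align*}
\|\bar y_s-\bar y\|\le4d^{-4s-4}\le a^2/(200d).
\end{align*}
So $\xi'=y-\bar y_s$ satisfies $x^\top\xi'\le2d^{-s}$. By \eqref{eq:smooth}, $\cA'$ draws this $s$ and produces $y$ with density at least $p(\xi)/4$.

With these choices of $s$, Step 3 costs at most $2\sum_t\ln(1/a_t)/\ln d\le2\Gamma/\ln d$ multiplications over the whole sequence. Together with Step 2 this is within the budget. Multiplying the $q$ conditional densities completes the proof. \qed
\end{proof}

\begin{proposition}\label{prop:core}
Let a randomized algorithm make at most $n/4$ multiplications by $\Sigma$ and output a matrix $V\in\R^{d\times j}$ with orthonormal columns, $j\le n/4$. If $\Delta\ge\max\{400,~2\lambda j+6n2^{-\ell}\}$, then
\begin{align*}
\Pr\left[\cE,~\det(V^\top P^\perp V)\le e^{-\Delta}\right]\le e^{-n\Delta/40}.
\end{align*}
\end{proposition}
\begin{proof}
Let $\Theta=\Delta/4$. By \eqref{eq:onE}, the event implies $\det(V^\top A_lV)\le e^{-\Delta}$ for every $l$.

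Suppose that some algorithm outputs $V$ after $q\le n/4$ multiplications by a single layer $A$. Extend its queries to $q+j$ orthonormal columns $X$ whose span contains the columns of $V$. If $\|A\|\le1$, Fischer's inequality gives $\det(X^\top AX)\le\det(V^\top AV)$. So, by \eqref{eq:pivots}, whenever $\Delta\ge\lambda(q+j)+\Theta$,
\begin{align}\label{eq:single}
\Pr\left[\|A\|\le1,~\det(V^\top AV)\le e^{-\Delta}\right]\le e^{-n\Theta/8}.
\end{align}
If $\Theta>\lambda n/4$, we condition on $A_2,\ldots,A_\ell$ and conclude by \eqref{eq:single} for $A_1$.

Let $\Theta\le\lambda n/4$. Starting from the given algorithm $\cA_1$, apply Lemma \ref{lem:peel} repeatedly. After rescaling the oracle, this gives algorithms $\cA_l$ that make $q_l$ multiplications by $\sum_{i\ge l}\delta^{i-l}A_i$. Here $q_1=n/4$ and $q_{l+1}\le q_l/4+3\Theta/\ln d$. Therefore
\begin{align*}
q_l\le n4^{-l}+4\Theta/\ln d,\qquad q_l\le n/4,\qquad \textstyle\sum_lq_l\le n/3+8\Theta .
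\end{align*}
Let $p_l$ be the probability that $\|A_i\|\le1$ for all $i\ge l$ and that $\cA_l$ outputs $V$ with $\det(V^\top A_\ell V)\le e^{-\Delta}$.

For $l<\ell$, condition on $A_{l+1},\ldots,A_\ell$ of norm at most one. This fixes the target set of outputs and the matrix $R=\sum_{i>l}\delta^{i-l}A_i\preceq\gamma^2I$. The lemma gives $p_l\le4^{q_l}p_{l+1}+e^{-n\Theta/8}$. For the last layer, $\lambda2^{-\ell}\le3$ implies
\begin{align*}
\lambda(q_\ell+j)+\Theta\le3n2^{-\ell}+\lambda j+2\Theta\le\Delta ,
\end{align*}
so $p_\ell\le e^{-n\Theta/8}$ by \eqref{eq:single}. As $\Theta\ge100$, we get $p_1\le\ell\,4^{n/3+8\Theta}e^{-n\Theta/8}\le e^{-n\Theta/10}$. \qed
\end{proof}

\subsection{Limits of preprocessing}

The first consequence concerns the objective $\frac12\|x-b\|^2$, given explicitly. It applies to any stored object: a basis, a preconditioner, a sketch or a factorization.

\begin{theorem}\label{th:prep}
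Suppose that a preprocessing with full access to $B$ stores $S_0\ge1$ bits. Suppose that, given these bits and any unit $b\in\R^d$, a randomized algorithm with unlimited memory makes at most $Q$ multiplications by $B,B^\top$ and, with probability at least $2/3$, returns $y$ with $\|y-Pb\|\le1/d$. If this holds for all $B$ satisfying Assumption \ref{as:B} with $r\le d/2$ and $\chi=d^{18\lceil\log_2d\rceil}$, then
\begin{align*}
Q+1\ge\frac c{\ln d}\min\left\{d,\frac{d^2}{S_0}\right\}.
\end{align*}
\end{theorem}
\begin{proof}
Take $\ell=\lceil\log_2d\rceil$ and $j=1+\lfloor80S_0/(n\ln d)\rfloor$. It suffices to refute $2j(Q+1)\le n/4$, so assume this inequality. Run the algorithm on the first $2j$ coordinate vectors. For each $B$ in $\cE$, at least $j$ runs succeed with probability at least $1/3$.

Let $Y$ hold $j$ successful outputs. On the event \eqref{eq:angle} for these $2j$ coordinate vectors, $\sigma_{\min}(Y)\ge1/2-\sqrt j/d\ge1/4$. The columns of $P^\perp Y$ have norm at most $1/d$. So an orthonormal basis $V$ of $\spn Y$ satisfies
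\begin{align*}
\det(V^\top P^\perp V)=\frac{\det(Y^\top P^\perp Y)}{\det(Y^\top Y)}\le(4/d)^{2j}\le d^{-j}.
\end{align*}
For a fixed stored string and a fixed choice of $j$ runs, Proposition \ref{prop:core} applies with $\Delta=j\ln d$. A union bound gives $1/3-o(1)\le2^{S_0+2j}d^{-nj/40}=o(1)$, a contradiction. \qed
\end{proof}

\section{Lower Bound}\label{sec:lower}

We now show that a single optimization problem forces the cost $r^2/S$ to be paid $\Omega(N)$ times.

\begin{theorem}\label{th:lower}
Let $\kappa\ge C$ and $N\le r\le d/2$. Put $\ell=\max\{1,\lceil\log_2(6r/w)\rceil\}$, and let $\chi\ge r^{18\ell}$. On any network, every method with $S$ words that solves \eqref{eq:problem} satisfies
\begin{align*}
N_B+N_\nabla\ge c\left(\frac r\ell+\frac{Nr^2}{S\,\ell^2}\right).
\end{align*}
\end{theorem}

It suffices to build hard instances in dimension $r$ with at most $r/2$ constraints. Indeed, we can append $d-r$ coordinates $x'$, add $\|x'\|^2/(2m)$ to each $f_i$, and constrain enough of the new coordinates to be zero. The new parts of the oracles are known, so simulating them takes no memory. In the next three subsections we therefore write $d$ for $r$ and use $\Sigma,B,n$ from Section \ref{sec:null}. The dimension is large because $d\ge N\ge\sqrt\kappa$.

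\subsection{A hard quadratic on the feasible subspace}

Let $d_0=\dim K\in[d/2,3d/4]$ and $h=\lceil1300d/\sqrt\kappa\rceil$, so that $1300\le h\le d/4$. Take a Gaussian $d\times(d_0+h)$ matrix $G_0$, independent of $\Sigma$, and put
\begin{align*}
H=\frac{G_0G_0^\top}{18d},\qquad b=\kappa^{-1}(1,0,\ldots,0)^\top,\qquad g(x)=\tfrac12x^\top Hx-b^\top x .
\end{align*}
Let $x^\circ$ minimize $g$ on $K$. Let $\cE'$ be the event that $\cE$ holds and
\begin{align*}
\|H\|\le\tfrac12,\qquad \|Pb\|\ge\tfrac1{2\kappa},\qquad x^\top Hx\ge\tfrac1\kappa\|x\|^2\text{ for all }x\in K .
\end{align*}
By (G1), \eqref{eq:angle}, and (G3) with Markov's inequality, $\Pr[\cE']\ge0.98$.

Bounds of order $N$ for randomized methods on quadratics appear in \cite{derezinski,shamir}. We need one in dimension $O(N)$, and we prove it directly.

\begin{lemma}\label{lem:quadratic}
Fix $K$ with $\|Pb\|\ge1/(2\kappa)$. Let a randomized algorithm multiply $H$ by at most $t=\lfloor10^{-5}N\rfloor$ vectors from $K$ and output $\hat x$. Then
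$\Pr[\|H\|\le1,~\|\hat x-x^\circ\|\le2\eps]\le0.01$.
\end{lemma}
\begin{proof}
We may assume that $\hat x\in K$ and that there are $t+1$ orthonormal queries in $K$ whose span contains $\hat x$. Put $\rho_i=P(H/X_i)x^\circ$, with $\rho_0=Pb$. As $PHx^\circ=Pb$, the vector $\rho_i$ is determined by the first $i$ answers. It lies in $K\cap(\spn X_i)^\perp$. Since $(H/X_{t+1})\hat x=0$, we have $\|\rho_{t+1}\|\le\|H\|\,\|\hat x-x^\circ\|$.

Let $x=x_{i+1}$. The vector $\xi$ of Lemma \ref{lem:wishart} satisfies $\xi^\top x^\circ=x^\top\rho_i$, so
\begin{align*}
\rho_{i+1}=(I-xx^\top)\rho_i-(x^\top\rho_i)\,\zeta/\sqrt\omega .
\end{align*}
Here $\omega$ is chi-square with $d_0+h-i$ degrees of freedom, and $\zeta$ is an independent standard Gaussian vector in $K\cap(\spn X_{i+1})^\perp$, a space of dimension $k=d_0-i-1$.

For $u$ in this space, $\|u+\zeta\|^2$ is chi-square with $k+2J$ degrees of freedom, where $J$ is Poisson with mean $\|u\|^2/2$. Using $s\le e^{-(1-s)}$, we get
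\begin{align*}
\E\|u+\zeta\|^{-2}=\E\frac1{k-2+2J}
=\frac12\int_0^1s^{k/2-2}e^{-(1-s)\|u\|^2/2}\,ds\le\frac1{\|u\|^2+k-4}.
\end{align*}
Let $\beta=(x^\top\rho_i)^2/\|\rho_i\|^2$. By scaling and by convexity of $s\mapsto1/s$,
\begin{align*}
\E\left[\frac{\|\rho_i\|^2}{\|\rho_{i+1}\|^2}\,\Big|\,\text{past},\omega\right]
\le\frac1{1-\beta+\beta(k-4)/\omega}\le1-\beta+\frac{\beta\omega}{k-4}.
\end{align*}
The mean over $\omega$ is at most $1+(h+5)/(d_0-i-5)\le1+4h/d$. By Markov's inequality, with probability at least $0.99$,
\begin{align*}
\|\rho_{t+1}\|\ge\frac1{20\kappa}e^{-2h(t+1)/d}\ge\frac{\eps^{3/4}}{20}>2\eps .
\end{align*}
Here we used $2h(t+1)/d\le\frac14\ln(1/\eps)$, $\eps\le\kappa^{-2}$ and $\kappa\ge C$. \qed
\end{proof}

\subsection{Hiding the quadratic away from the subspace}

Let $\phi(x)=\eta^{-14}x^\top\Sigma x-1$ and $\psi(x)=\eta\|x\|_+^2$. Define
\begin{align*}
F(x)=\max_{0\le\theta\le1}\left[\theta\phi(x)+(1-\theta)g(x)+(1-\theta^2/2)\psi(x)\right].
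\end{align*}
Set $f_i(x)=\eta\|x\|^2/(2m)$ for $i\ge2$, and $f_1=F-\sum_{i\ge2}f_i$. The maximizer $\theta(x)$ is the ratio $(\phi-g)/\psi$ clipped to $[0,1]$, and
\begin{align}\label{eq:grad}
\nabla F=\theta\nabla\phi+(1-\theta)\nabla g+(1-\theta^2/2)\nabla\psi .
\end{align}

We check Assumption \ref{as:f} on $\cE'$. The function $F$ is a maximum of $\eta$-strongly convex functions, so each $f_i$ is strongly convex with constant $\eta/m\ge\eta^2$. The local Lipschitz constant of $\theta(x)$ is $O(\eta^{-15}/\|x\|_+)$, and the derivative of \eqref{eq:grad} in $\theta$ has norm $O(\eta^{-14}\|x\|_+)$. Hence $F$ is $O(\eta^{-29})$-smooth. On $K$ we have $\phi=-1\le g$, so $\theta=0$ and $F=g+\psi$. This gives the required constants on $K$, together with $\nabla f_1(0)=-b$, $\|x^*\|\le1$ and
\begin{align}\label{eq:close}
\|x^*-x^\circ\|\le2\kappa\eta\le\eps .
\end{align}

The oracle of node $1$ returns $\nabla f_1(x)+\eta\|x\|_+\zeta$, where $\zeta$ is uniform in the unit ball and independent for each call. The other gradient oracles are exact. Their answers are known in advance, so we absorb them into the update rule of the method. At most $Q=N_B+N_\nabla$ calls remain. We may assume $Q\le d^3$, since otherwise there is nothing to prove.

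Call a point $x$ \emph{near} if $x^\top\Sigma x<3\eta^{14}\|x\|_+^2$. On $\cE'$ we have $|g(x)|\le\|x\|_+^2$. So if $x$ is not near, then $\theta(x)=1$, and \eqref{eq:grad} does not involve $H$. If $x$ is near, then \eqref{eq:standing} and \eqref{eq:onE} give
\begin{align}\label{eq:near}
\|P^\perp x\|\le\eta^6\|x\|_+,\qquad \|\nabla\phi(x)\|\le4\eta^{-7}\|x\|_+ .
\end{align}

\subsection{Proof of Theorem \ref{th:lower}}

Along the run, maintain a subspace $\cX\subseteq K$, initially $\{0\}$. Call a gradient query $x$ \emph{new} if it is near and $\dist(x,\cX)>\eta^5\|x\|_+$. In that case add $Px$ to $\cX$.

\emph{Step 1: a successful run has many new queries.} Consider a simulator that knows $\Sigma$ and multiplies $H$ by $Px$ for each new query $x$. It then knows $\hat H=H-\Pi H\Pi$, where $\Pi$ is the projector onto $\cX^\perp$. At near points it evaluates $\theta$ and \eqref{eq:grad} with $\hat H$ in place of $H$. At other points it uses $\theta=1$. It adds noise with the same law as the oracle.

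Suppose that $\cE'$ holds. After $\cX$ is updated, a near query satisfies $\|\Pi x\|\le\eta^5\|x\|_+$. Replacing $H$ by $\hat H$ thus changes $\nabla g(x)$ by at most $\eta^5\|x\|_+$ and $g(x)$ by at most $\eta^{10}\|x\|_+^2$. So it changes $\theta(x)$ by at most $\eta^9$. By \eqref{eq:near}, the gradient changes by at most $6\eta^2\|x\|_+$.

A shift of length $s$ changes the uniform law on the unit ball by at most $ds$ in total variation. Hence the true and simulated runs can be coupled to agree except with probability $6d\eta Q=o(1)$.

Stop the simulator, with output $0$, if it meets more than $t=\lfloor10^{-5}N\rfloor$ new queries. By Lemma \ref{lem:quadratic} and \eqref{eq:close}, the probability that $\cE'$ holds and the method succeeds with at most $t$ new queries is at most $0.01+o(1)$. Since $\Pr[\cE',\text{ success}]\ge0.65$,
\begin{align}\label{eq:many}
\Pr[\cE',\text{ the run has more than $t$ new queries}]\ge0.6 .
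\end{align}

\emph{Step 2: a short phase has few new queries.} Suppose that $\cE$ holds. Take any $j$ new queries, divide each by its $\|\cdot\|_+$, and form a matrix $Y$ from them in order of appearance. By \eqref{eq:near}, each column of $P^\perp Y$ has norm at most $\eta^6$. Each column of $PY$ is at distance at least $\eta^5/2$ from the span of the preceding ones. As $Y^\top Y\succeq Y^\top PY$, an orthonormal basis $V$ of $\spn Y$ satisfies
\begin{align}\label{eq:volume}
\det(V^\top P^\perp V)\le\frac{\det(Y^\top P^\perp Y)}{\det(Y^\top PY)}\le(2\eta)^{2j}\le e^{-wj}.
\end{align}

Now fix $H$, the noise vectors of all $Q$ calls, and the random string. They are independent of $\Sigma$. By \eqref{eq:grad}, every oracle call can then be answered with one multiplication by $\Sigma$. Split the run into phases of $n/4$ calls.

For a fixed phase, a fixed starting state and a fixed set of $j$ positions in the phase, consider the algorithm that runs this phase and outputs an orthonormal basis of the queries at those positions. Proposition \ref{prop:core} applies to it with $\Delta=wj$, because $6n2^{-\ell}\le w/2$ by the choice of $\ell$, and $2\lambda\le w/2$. So $\cE$ and \eqref{eq:volume} hold together with probability at most $e^{-nwj/40}$.

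Take $j=\lceil80S/n\rceil$. If $j>n/4$, no phase has $j$ queries. Otherwise, take a union bound over phases, states and sets of positions. The probability that $\cE$ holds and some phase contains $j$ new queries is at most
\begin{align*}
d^3\,2^{Sw}\,2^{n/4}\,e^{-nwj/40}\le d^3\,2^{n/4}e^{-nw/80}=o(1).
\end{align*}
The first phase has only one starting state. The same argument with $j=1$ shows that the probability that $\cE$ holds and this phase contains a new query is $o(1)$.

By \eqref{eq:many}, some run therefore has more than $t$ new queries, none in the first phase, and fewer than $80S/n$ in each later phase. This run has at least $\max\{1,tn/(80S)\}$ phases after the first, and hence at least that many complete phases. Thus
\begin{align*}
Q\ge\max\left\{\frac n4,\frac{tn^2}{320S}\right\}.
\end{align*}
Since $n\ge d/(4\ell)$ and $t\ge cN$, the theorem follows. \qed

\begin{remark}
The hard function is held by one node. If we instead take $f_i=F/m$, then every $f_i$ has condition number at most $\kappa$ on $K$, and the same proof applies with $N_\nabla$ counting the gradient calls of all nodes.
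\end{remark}

\section{Comparison of the Approaches}\label{sec:comparison}

We return to the original meaning of $r$ and $d$. For $w\ge6r$ we have $\ell=1$, and Theorems \ref{th:upper} and \ref{th:lower} match.

\begin{corollary}
Let $\kappa\ge C$, $N\le cr$, $r\le d/2$, $\chi\ge r^{18}$ and $w\ge d^C\ln(2\chi)$. On any network whose nodes have $S/m\ge Cd$ words each, the least number of multiplications among methods that solve \eqref{eq:problem} with at most $CN$ gradient calls per node is
\begin{align*}
\Theta\left(r+Nr^2/S\right).
\end{align*}
\end{corollary}

Table \ref{tab} places this result next to the methods of \cite{rogozin}. Two consequences answer the question of Section \ref{sec:intro}. First, the count of $O(r)$ multiplications enjoyed by the locally dual approach is attainable exactly when $S=\Omega(Nr)$. For $N$ and $r$ of order $d$, this is the size of the basis $E$. Second, only the total memory matters. With $r$ of order $d$ and $\Theta(d)$ words per node, the optimal count is $\Theta(d+Nd/m)$, so it decreases as the network grows.

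\begin{table}
\centering
\caption{Memory and multiplications for $N\le r$. Here $N'$ is defined as $N$, but with the condition number of the $f_i$ on all of $\R^d$. The dual methods use a dual oracle.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
& Memory per node & Multiplications by $B,B^\top$\\
\hline
Primal, globally dual \cite{rogozin} & $O(d)$ & $O(N'\sqrt\chi)$ per node\\
Locally dual \cite{rogozin} & $O(d^2)$ & $r$, to read $B$\\
Krylov (Theorem \ref{th:upper}) & $S/m$ & $O(r+Nr^2/S)$ in total\\
\hline
\end{tabular}
\end{table}

With words of $O(\log^2d)$ bits, $S=O(d)$, and $N,r$ of order $d$, Theorem \ref{th:lower} still gives $\Omega(d^2/\log^2d)$ multiplications for every method with $O(N)$ gradient calls. The hard matrices then have quasi-polynomial condition number.

Two questions remain open. The first concerns short words. Algorithm \ref{alg} needs exact or high-precision arithmetic and is not meant as a floating-point method, so for short words the true complexity may exceed our lower bound. The second concerns the objective. Theorem \ref{th:lower} uses gradient errors of relative size $2^{-w}$ and functions that are badly conditioned off $\kernel B$, which the locally dual guarantee permits. Theorem \ref{th:prep} needs neither, but it does not contain the factor $N$. We do not know whether this factor is necessary for exact gradients of functions that have condition number $\kappa$ on all of $\R^d$.

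\end{document}
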